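# One Supermartingale Suffices: A Short Regret Proof for Multi-Objective RL under Predictable Preferences in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective reinforcement learning (MORL) may have to serve a different preference in every episode. Hu and Yu (2026, Theorem 6.2) show that in linear MDPs, coordinate-wise reward regression combined with LSVI-UCB has regret $\widetilde O(d^{3/2}H^2\sqrt K)$ against any predictable preference sequence. The number of objectives enters only logarithmically. Their proof imports the analysis of LSVI-UCB, which uses a self-normalized inequality, a cover of the value class, Azuma's inequality and the elliptical potential lemma. We prove the theorem for the same algorithm, with explicit constants, without invoking any of these four tools. The key observation is that, for labels in $[0,1]$, the usual ridge-regression supermartingale decreases at a rate proportional to the expected squared bonus. Keeping this drift lets one process control both estimation error and exploration cost. The only probabilistic inputs are Hoeffding's lemma and Ville's inequality.

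## 1. Introduction

In MORL each action produces $m$ rewards, and a weight vector $w$ specifies how they are traded off. We consider the online problem in which an adversary inspects the past and announces a new weight before each episode. The learner must compete with the best policy for that weight. Hu and Yu (2026) study this problem in linear MDPs with unknown rewards, and their main online theorem is the subject of this paper.

An optimistic analysis has three things to control. First (C1), the reward estimate must be accurate for a weight chosen after seeing the data. Second (C2), the transition estimate must be accurate on a value function computed from the same data. Third (C3), the bonuses must have a small sum in conditional expectation, since regret is defined through expected returns. These tasks are usually given separate arguments. We obtain all three from one event.

**Contributions.** The algorithm and its rate are known. Our contribution is the proof, which has three steps.

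1. A rank-one calculation shows that the self-normalized supermartingale remains a supermartingale when the cumulative expected squared width is added to its exponent (Lemma 4.1).
2. We average this process over objectives and value parameters and apply Ville's inequality once. This settles (C1)–(C3) together (Proposition 4.2).
3. The regret bound then follows deterministically by the usual optimism argument (Theorem 6.1).

**Roadmap.** Section 2 compares the proof with earlier ones, and Section 3 fixes the model. Section 4 introduces the supermartingale, Section 5 recalls the algorithm, and Section 6 gives the regret bounds. Complete proofs are in Appendix B.

## 2. Related Work & Proof Comparison

Wu et al. (2021) studied adversarial per-episode preferences in tabular MDPs. Hu and Yu (2026) handle linear MDPs by proving a reward confidence bound and a regret decomposition, and then appealing to the transition analysis of Jin et al. (2020).

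For LSVI-UCB itself, Neu and Pike-Burke (2020) give a duality-based account that draws on the concentration argument of Jin et al. The most economical exposition we know is that of Foster and Rakhlin (2023), organized around Bellman residuals. We keep the optimism-and-residual outline of these works. They establish uniform confidence and bound the bonus sum separately. The table shows what replaces each ingredient of the proof used by Hu and Yu.

| Task | Jin et al. with Hu and Yu | This paper |
|---|---|---|
| Error for a fixed target | Self-normalized inequality and a bias bound | Lemma 4.1 |
| Sum of realized bonuses | Elliptical potential lemma | Not needed |
| Expected versus realized quantities | Azuma's inequality | Not needed |
| Data-dependent values | Covering-number lemmas and a union bound | Mass of one ball |
| Good events | Reward, transition and planner events | One event |

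The technique has clear antecedents. Without its added term, the process in Lemma 4.1 is essentially that of Abbasi-Yadkori et al. (2011), who derive it by Gaussian integration following de la Peña et al. (2004). Tracking the squared ridge error through rank-one updates appears in Dani et al. (2008). Charging widths to determinant growth goes back to Lai and Wei (1982). Chen et al. (2026) give another route to self-normalized bounds, through online regression.

Averaging supermartingales is the method of mixtures of Robbins and Siegmund (1970). Paying for a data-dependent parameter with the prior mass of a neighborhood is a standard PAC-Bayes device; Ziemann (2024) uses such volume ratios for self-normalized martingales. What we add is the retained drift term and the single-event regret proof that it permits.

## 3. Model and Protocol

### 3.1. Episodic MORL

The MDP has finite state and action spaces, horizon $H$, initial law $\rho$ and kernels $P_h$. Reward vectors lie in $[0,1]^m$ and have means $\bar r_h(s,a)$. For $w$ in the probability simplex $\Delta_m$, put $\bar r_h^w=\langle w,\bar r_h\rangle$. Let $V^\pi(w)$ be the expected total of these rewards under $\pi$, and let $V^*(w)=\max_\pi V^\pi(w)$.

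### 3.2. Protocol and objective

Let $\mathcal F_k$ contain everything determined before episode $k$ begins, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The preference $w_k$ is *predictable*, meaning $\mathcal F_k$-measurable, and so is the learner's policy $\pi_k$. Given $\mathcal F_k$, the state $s_{k,1}$ has law $\rho$.

Let $\mathcal F_{k,h}$ also contain episode $k$ up to and including $(s_{k,h},a_{k,h})$. Given $\mathcal F_{k,h}$, the observed vector $r_{k,h}\in[0,1]^m$ has mean $\bar r_h(s_{k,h},a_{k,h})$, and $s_{k,h+1}\sim P_h(\cdot\mid s_{k,h},a_{k,h})$. The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(w_k)-V^{\pi_k}(w_k)\big).$$

### 3.3. Linear MDPs

There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$, unknown vectors $\theta_{h,i}$, and unknown linear maps $\mu_h$ such that

$$\bar r_{h,i}=\langle\phi_h,\theta_{h,i}\rangle,\qquad P_hV=\langle\phi_h,\mu_h(V)\rangle,$$

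$$\|\theta_{h,i}\|_2\le B,\qquad \|\mu_h(V)\|_2\le\sqrt d\,\|V\|_\infty$$

for every real function $V$ of the state. These are the assumptions of Hu and Yu, who write $B_r$ for $B$. The standard normalization is $B=\sqrt d$.

Throughout, $\delta\in(0,1)$, $L:=\log(4HK/\delta)>1$, and $\|x\|_\Lambda^2:=x^\top\Lambda x$.

## 4. One Supermartingale for Estimation and Exploration

### 4.1. A fixed regression target

A *target* $f$ at stage $h$ is one of the following:

- a reward coordinate $r_i$, with labels $y_\tau=r_{\tau,h,i}$ and parameter $\theta_h(f)=\theta_{h,i}$;
- a function $V$ of the state, with labels $y_\tau=V(s_{\tau,h+1})$ and parameter $\theta_h(f)=\mu_h(V)$.

With $x_{\tau,h}=\phi_h(s_{\tau,h},a_{\tau,h})$, define the Gram matrix, ridge estimate and estimation error by

$$\Lambda_{k,h}=I+\sum_{\tau<k}x_{\tau,h}x_{\tau,h}^\top,\qquad
\hat\theta_{k,h}(f)=\Lambda_{k,h}^{-1}\sum_{\tau<k}x_{\tau,h}y_\tau,$$

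$$N_{k,h}(f)=\|\hat\theta_{k,h}(f)-\theta_h(f)\|_{\Lambda_{k,h}}.$$

The *width* and its cumulative expected square are

$$u_{k,h}(s,a)=\|\phi_h(s,a)\|_{\Lambda_{k,h}^{-1}},\qquad
W_{k,h}=\sum_{\tau<k}\mathbb E_\tau\big[u_{\tau,h}(s_{\tau,h},a_{\tau,h})^2\big].$$

By Cauchy–Schwarz, at every state–action pair,

$$|\langle\phi_h,\hat\theta_{k,h}(f)-\theta_h(f)\rangle|\le N_{k,h}(f)\,u_{k,h}.\tag{1}$$

**Lemma 4.1** (Compensated ridge supermartingale). *For any learner, any stage $h$ and any fixed target $f$ with values in $[0,1]$, the process*

$$M_{k,h}(f)=\exp\Big\{\tfrac12\Big(N_{k,h}(f)^2+\tfrac13W_{k,h}-\|\theta_h(f)\|_2^2-\log\det\Lambda_{k,h}\Big)\Big\}$$

*is an $(\mathcal F_k)$-supermartingale with $M_{1,h}(f)=1$.*

The same log-determinant thus pays for both the error $N^2$ and the exploration cost $W$.

### 4.2. All targets at once

For $z=(q,G)\in\mathbb R^d\times\mathbb R^{d\times d}$, put $\|z\|=\|q\|_2+\|G\|_{\mathrm{op}}$ and

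$$v_{h,z}(s)=\operatorname{clip}_{[0,1]}\max_a\big\{\langle\phi_h(s,a),q\rangle+\|G\phi_h(s,a)\|_2\big\},\qquad v_{H+1,z}=0.$$

This is the value class of Jin et al. (2020), rescaled and reparametrized. Maxima and clipping are nonexpansive, so

$$\|v_{h,z}-v_{h,z'}\|_\infty\le\|z-z'\|.\tag{2}$$

Define

$$\alpha_{k,h}=B+\sqrt{\log\det\Lambda_{k,h}+2\log(2Hm/\delta)},\qquad
\bar\alpha=B+\sqrt{dL+2\log(2Hm/\delta)}.$$

Since $I\preceq\Lambda_{k,h}\preceq kI$, we have $\log\det\Lambda_{k,h}\le dL$ and $\alpha_{k,h}\le\bar\alpha$ for $k\le K+1$.

**Proposition 4.2** (The good event). *For any learner, with probability at least $1-\delta$, the following hold for all $k\le K+1$ and $h\le H$:*

- *(a) $N_{k,h}(r_i)\le\alpha_{k,h}$ for every objective $i$;*
- *(b) $N_{k,h}(v_{h+1,z})\le7d\sqrt L$ whenever $\|z\|\le3K$;*
- *(c) $W_{k,h}\le12dL$.*

Parts (a)–(c) answer (C1)–(C3), respectively.

## 5. The Algorithm

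We restate Algorithm 1 of Hu and Yu, with their reward radius and their backup (B.2). In episode $k$, the learner proceeds as follows.

1. Observe $w_k$ and form $\hat r_{k,h}=\sum_iw_{k,i}\langle\phi_h,\hat\theta_{k,h}(r_i)\rangle$.
2. Set $V_{k,H+1}=0$. For $h=H,\dots,1$, obtain an estimate $\hat P_{k,h}V_{k,h+1}$ and a bonus $b_{k,h}\ge0$ from the base planner, and set

$$Q_{k,h}=\min\big\{H,\ \hat r_{k,h}+\alpha_{k,h}u_{k,h}+\hat P_{k,h}V_{k,h+1}+b_{k,h}\big\},\qquad
V_{k,h}=\max_aQ_{k,h}(\cdot,a).\tag{3}$$

3. Run a policy $\pi_k$ that is greedy for these $Q_{k,h}$, and record the transitions and reward vectors.

The **LSVI-UCB** planner is the choice

$$\hat P_{k,h}V=\langle\phi_h,\hat\theta_{k,h}(V)\rangle,\qquad b_{k,h}=\beta\,u_{k,h}.$$

We use the regularizer $\lambda=1$ of Jin et al. Any other constant $\lambda\ge1$ amounts to replacing $\phi_h$ by $\phi_h/\sqrt\lambda$, which changes only constants.

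## 6. Main Results

### 6.1. Regret under predictable preferences

**Theorem 6.1** (Theorem 6.2 of Hu and Yu, with explicit constants). *Use the LSVI-UCB planner with $\beta\ge7dH\sqrt L$. For any predictable preference sequence, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le7(\bar\alpha+\beta)H\sqrt{dKL}.$$

*In particular, for $B=\sqrt d$ and $\beta=7dH\sqrt L$,*

$$\mathrm{Reg}(K)=O\Big(d^{3/2}H^2L\sqrt K+H\sqrt{dKL\log m}\Big)=\widetilde O\big(d^{3/2}H^2\sqrt K\big).$$

The tuning $\beta=c\,dH\sqrt{\log(2dHK/\delta)}$ of Jin et al. is covered for every $c\ge10$.

### 6.2. Other optimistic planners

The theorem of Hu and Yu also asserts compatibility with any optimistic planner that replans in each episode. Here is a quantitative form of that clause.

**Theorem 6.2** (General planner). *Suppose that, with probability at least $1-\delta'$, the planner in (3) satisfies*

$$|\hat P_{k,h}V_{k,h+1}-P_hV_{k,h+1}|\le b_{k,h}\tag{4}$$

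*pointwise for all $k\le K$ and $h\le H$. Then, with probability at least $1-2\delta-\delta'$,*

$$\mathrm{Reg}(K)\le4\sum_{k,h}b_{k,h}(s_{k,h},a_{k,h})+7\bar\alpha H\sqrt{dKL}+2H^2\log(1/\delta).$$

For $B=\sqrt d$, learning the rewards therefore adds only $\widetilde O(dH\sqrt K)$ to the planner's own cost.

## 7. Discussion and Limitations

**Summary.** The usual confidence argument discards the drift of the ridge supermartingale. That drift bounds the expected bonuses, so keeping it removes the separate exploration analysis. It also accounts for the random initial state at no extra cost.

**Limitations.** We do not improve the rate. Data-dependent value functions still cost a volume ratio in dimension $d^2+d$, the same quantity that a cover would count. We do not address the lower bound, hypervolume or reward-free results of Hu and Yu.

Theorem 6.2 gives the implication behind their Corollary 6.3: if a planner's bonuses remain valid under changing preferences and sum to $\widetilde O(d\sqrt{H^3K})$, the regret has that order, up to lower-order terms. We do not verify this premise for any planner. Their suggested example is Hu et al. (2022). He et al. (2023) report an error in its original analysis and a repair that uses rare switching, which does not directly accommodate changing preferences.

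## Appendix A. External Tools

**Purpose.** We list the three textbook facts used in Appendix B.

**Hoeffding's lemma** (Hoeffding, 1963). If $y\in[0,1]$ and $\eta=y-\mathbb Ey$, then $\mathbb Ee^{c\eta}\le e^{c^2/8}$ for all real $c$, and $\mathbb E\eta^2\le1/4$. The same holds conditionally.

**Ville's inequality** (Ville, 1939). A nonnegative supermartingale with $Z_1=1$ satisfies $\Pr(\sup_kZ_k>1/\delta)\le\delta$.

**Rank-one updates.** If $\Lambda\succ0$ and $t=x^\top\Lambda^{-1}x$, then

$$(\Lambda+xx^\top)^{-1}=\Lambda^{-1}-\frac{\Lambda^{-1}xx^\top\Lambda^{-1}}{1+t},\qquad
\det(\Lambda+xx^\top)=(1+t)\det\Lambda.$$

## Appendix B. Proofs

**Purpose.** Sections B.1–B.3 contain the whole proof of the LSVI-UCB bound. Section B.4 treats general planners.

### B.1. Proof of Lemma 4.1 (one rank-one step)

Suppress $h$ and $f$, and let $\eta_\tau=y_\tau-\langle x_\tau,\theta\rangle$. Then

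$$N_k=\|S_k\|_{\Lambda_k^{-1}},\qquad S_k:=\Lambda_k(\hat\theta_k-\theta)=\sum_{\tau<k}x_\tau\eta_\tau-\theta.\tag{5}$$

In particular $N_1=\|\theta\|_2$, so $M_1=1$.

Fix $k$ and put $\eta=\eta_k$, $g=x_k^\top\Lambda_k^{-1}S_k$ and $t=x_k^\top\Lambda_k^{-1}x_k\in[0,1]$. Then $W_{k+1}-W_k=\mathbb E_k[t]$, and the rank-one formula gives

$$N_{k+1}^2-N_k^2=2g\eta+t\eta^2-\frac{(g+t\eta)^2}{1+t}=\frac{2g\eta-g^2+t\eta^2}{1+t}.$$

Since the determinant grows by the factor $1+t$,

$$\frac{M_{k+1}}{M_k}=e^{\mathbb E_k[t]/6}\sqrt{XY},\qquad
X=\exp\frac{2g\eta-g^2}{1+t},\qquad
Y=\frac1{1+t}\exp\frac{t\eta^2}{1+t}.$$

Given $\mathcal F_{k,h}$, the numbers $g$ and $t$ are fixed, and $\eta$ is a $[0,1]$-valued label minus its mean. Hoeffding's lemma yields

$$\mathbb E[X\mid\mathcal F_{k,h}]\le\exp\Big(\frac{g^2}{2(1+t)^2}-\frac{g^2}{1+t}\Big)\le1.$$

Because $\eta^2\le1$, we have $\frac{t\eta^2}{1+t}\le\frac{t\eta^2}{1+t\eta^2}\le\log(1+t\eta^2)$. Hence

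$$\mathbb E[Y\mid\mathcal F_{k,h}]\le\frac{1+t/4}{1+t}\le1-\frac t3.$$

Finally, $\sqrt{XY}\le(X+Y)/2$ gives $\mathbb E_k\sqrt{XY}\le1-\mathbb E_k[t]/6\le e^{-\mathbb E_k[t]/6}$. Thus $\mathbb E_kM_{k+1}\le M_k$. $\square$

### B.2. Proof of Proposition 4.2 (one average)

Let $\nu$ be the uniform probability measure on the ball $\{\|z\|\le4K\}\subset\mathbb R^{d+d^2}$. By Lemma 4.1 and Tonelli's theorem,

$$Z_k=\frac1{2H}\sum_{h=1}^H\Big(\frac1m\sum_{i=1}^mM_{k,h}(r_i)+\int M_{k,h}(v_{h+1,z})\,\nu(dz)\Big)$$

is a nonnegative supermartingale with $Z_1=1$. We work on the event $\{\sup_kZ_k\le1/\delta\}$, which has probability at least $1-\delta$ by Ville's inequality.

Each reward term satisfies $M_{k,h}(r_i)\le2Hm/\delta$. Taking logarithms gives (a).

Each integral is at most $2H/\delta\le e^L$. Since $\|\mu_h(v_{h+1,z})\|_2^2\le d$ and $\log\det\Lambda_{k,h}\le dL$, it follows that

$$e^{W_{k,h}/6}\int e^{N_{k,h}(v_{h+1,z})^2/2}\,\nu(dz)\le e^{2dL}.\tag{6}$$

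The integral in (6) is at least $1$, which gives (c).

For (b), let $\|z\|\le3K$. The closed ball of radius $1/K$ around $z$ lies in the support of $\nu$. By scaling, its mass is $(4K^2)^{-(d+d^2)}\ge e^{-4d^2L}$. By (6), it contains a point $z'$ with

$$N_{k,h}(v_{h+1,z'})^2\le4dL+8d^2L\le12d^2L.$$

By (5), $V\mapsto N_{k,h}(V)$ is a seminorm bounded by $(2K+\sqrt d)\|V\|_\infty$. Together with (2), this gives

$$N_{k,h}(v_{h+1,z})\le\sqrt{12}\,d\sqrt L+2+\sqrt d\le7d\sqrt L.\qquad\square$$

### B.3. Proof of Theorem 6.1 (deterministic conclusion)

Work on the event of Proposition 4.2. We may assume $\bar\alpha+\beta\le HK$, since otherwise the claim follows from $\mathrm{Reg}(K)\le HK$.

Fix $k\le K$. Let $Q_h^*$ and $V_h^*$ be the optimal value functions for the rewards $\bar r_h^{w_k}$. By (1), part (a), and $w_k\in\Delta_m$,

$$|\hat r_{k,h}-\bar r_h^{w_k}|\le\alpha_{k,h}u_{k,h}.$$

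At any stage where (4) holds, the update (3) therefore satisfies

$$\min\{H,\ \bar r_h^{w_k}+P_hV_{k,h+1}\}\ \le\ Q_{k,h}\ \le\ \bar r_h^{w_k}+P_hV_{k,h+1}+2\bar\alpha u_{k,h}+2b_{k,h}.\tag{7}$$

**Optimism.** We show by backward induction that

$$V_{k,h}\ge V_h^*\qquad\text{and}\qquad V_{k,h}=Hv_{h,z}\ \text{ for some }\|z\|\le3K.$$

Both statements hold at $h=H+1$. Assume them at $h+1$. Then (1), part (b), and $\beta\ge7dH\sqrt L$ give (4) at stage $h$. By (7), $Q_{k,h}\ge\min\{H,Q_h^*\}=Q_h^*$, so $V_{k,h}\ge V_h^*\ge0$.

Clipping $V_{k,h}$ at zero thus has no effect. Hence $V_{k,h}=Hv_{h,z}$ for $z=(q,G)/H$, where

$$q=\Lambda_{k,h}^{-1}\sum_{\tau<k}x_{\tau,h}\big(\langle w_k,r_{\tau,h}\rangle+V_{k,h+1}(s_{\tau,h+1})\big),\qquad
G=(\alpha_{k,h}+\beta)\Lambda_{k,h}^{-1/2}.$$

We have $\|q\|_2\le K(1+H)\le2HK$ and $\|G\|_{\mathrm{op}}\le HK$, so $\|z\|\le3K$. This closes the induction and establishes (7) at every stage.

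**Summation.** Let $e_{k,h}=Q_{k,h}-\bar r_h^{w_k}-P_hV_{k,h+1}$. Since $\pi_k$ is greedy, $Q_{k,h}(s_{k,h},a_{k,h})=V_{k,h}(s_{k,h})$. Optimism and telescoping give

$$V^*(w_k)-V^{\pi_k}(w_k)\le\mathbb E_k[V_{k,1}(s_{k,1})]-V^{\pi_k}(w_k)
=\sum_{h=1}^H\mathbb E_k\big[e_{k,h}(s_{k,h},a_{k,h})\big].\tag{8}$$

Here $\mathbb E_k$ averages an $\mathcal F_k$-measurable function against the state–action law of $\pi_k$. The pointwise bound (7) can therefore be inserted on each outcome in the good event, with no conditioning on that event. Cauchy–Schwarz and part (c) give

$$\begin{aligned}
\mathrm{Reg}(K)&\le2(\bar\alpha+\beta)\sum_{h=1}^H\sum_{k=1}^K\mathbb E_k\big[u_{k,h}(s_{k,h},a_{k,h})\big]\\
&\le2(\bar\alpha+\beta)\sum_{h=1}^H\sqrt{KW_{K+1,h}}\ \le\ 7(\bar\alpha+\beta)H\sqrt{dKL}.\qquad\square
\end{aligned}$$

### B.4. Proof of Theorem 6.2 (general planner)

Intersect the event of Proposition 4.2 with the event (4). Then (7) holds at every stage. As above, backward induction gives $V_{k,h}\ge V_h^*\ge0$, and (8) follows. Also $e_{k,h}\le Q_{k,h}\le H$, so

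$$e_{k,h}\le2\bar\alpha u_{k,h}+\min\{H,2b_{k,h}\}.$$

Put $D_k=H^{-2}\sum_h\min\{H,2b_{k,h}(s_{k,h},a_{k,h})\}\in[0,1]$. Summing (8) and using part (c) gives

$$\mathrm{Reg}(K)\le7\bar\alpha H\sqrt{dKL}+H^2\sum_k\mathbb E_kD_k.$$

It remains to express the last sum through realized bonuses, by the standard multiplicative Chernoff argument. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{\tau<k}(\tfrac12\mathbb E_\tau D_\tau-D_\tau)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_k\mathbb E_kD_k\le2\sum_kD_k+2\log(1/\delta).$$

Substituting $H^2D_k\le2\sum_hb_{k,h}(s_{k,h},a_{k,h})$ and adding the three failure probabilities proves the theorem. $\square$
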